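# The accuracy cost of the rank constraint in Oja-flow Kalman filters for symmetric sampled-data systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank Kalman filter of Tsuzuki and Ohki confines its gain to the invariant subspace selected by the Oja flow. This paper determines how much steady-state accuracy such a filter must lose when the system matrix is symmetric and the process noise is isotropic. The benchmark is the projection of the full Kalman estimate onto that subspace. The original filter can miss this benchmark by an arbitrarily large factor. After a constant correction of the measurement covariance, the relative loss is $O(a/b+\eta\ln(e/\eta))$. Here $a$ is the largest growth rate, $b$ is the smallest discarded decay rate, and $\eta$ is the discarded variance divided by the benchmark error. The constant is independent of the dimension, the sensors, and the sampling period. In the worst case, no constant gain in the subspace achieves a smaller order.

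## 1. Introduction

The Riccati equation makes the Kalman filter expensive for large systems. Tsuzuki and Ohki [1] replace it by an $r\times r$ equation on the dominant invariant subspace, which is computed by the Oja flow. For continuous-time systems with sampled observations, they show that the error is bounded exactly when $r$ is at least the number of unstable eigenvalues. Related work treats continuous observations [2], global convergence of the flow [3], time-varying systems [4], and transfer errors of the reduced model [5].

Boundedness, however, says little about accuracy. In [1], the effect of $r$ is examined in one simulation, with a symmetric system matrix and isotropic process noise, where the error decreases with $r$. Grudzien, Carrassi, and Bocquet [6] show that uncorrected weakly stable modes can carry large errors. Majda and Tong [7] analyze reduced filters that treat unresolved scales as observation noise. The closest comparison with the full Kalman filter that we know is by Aalto [8], who bounds the loss by a constant times the truncation error. That bound covers general system operators. It requires a bounded state covariance and a small truncation error, and its constant depends on the closed loop of the full filter.

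This paper asks whether an $r$-dimensional filter on the Oja subspace can be nearly as accurate as the best estimate in that subspace, whatever the sensors and the sampling period. We answer the question in steady state for the class of systems used in the rank experiment of [1].

The contributions, all for symmetric system matrices and isotropic process noise, are: (1) A corrected filter with unchanged per-step cost is shown to satisfy an error bound with absolute constants (Theorem 1). (2) The bound is shown to have the optimal worst-case order among all constant gains in the subspace (Theorem 2). (3) The original filter is shown to satisfy no such bound; with Gaussian sensors, its fast-sampling error has infinite mean when $r$ is within one of the number of sensors (Sec. 4).

The correction builds on two known ideas: replacing fast modes by white noise [9], and bounding colored noise by a larger spectrum [10]. To our knowledge, the uniform guarantee without time-scale separation and the matching lower bound are new.

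Section 2 recalls the two filters. Section 3 gives the correction and both bounds. Section 4 contains analytical examples, and Section 5 concludes.

**Notation.** The symbols $X^\top$, $X^\dagger$, and $X^+$ denote the transpose, conjugate transpose, and pseudoinverse. Matrix inequalities are in the semidefinite order. For $\mathcal I\subset[r]:=\{1,\dots,r\}$, the subscript $\mathcal I$ selects a principal submatrix of a covariance or diagonal matrix, and selects rows of other matrices. On the unit circle, $z=e^{\mathrm i\theta}$ and $\oint f:=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\theta$.

## 2. Previous work

### 2.1 Kalman filter

Consider
$$
\dot x(t)=Ax(t)+Gw(t),\qquad y[k]=Cx(kh)+Hv[k],
$$
where $x\in\mathbb R^n$, $y\in\mathbb R^p$, $h>0$, and $M:=HH^\top>0$. The noises $w$ and $v$ are independent, standard, white, and Gaussian.

**Assumption 1.** $A=A^\top$, $G=I_n$, and $(C,A)$ is detectable. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $A$ and the rank $1\le r<n$ satisfy $\lambda_r>\lambda_{r+1}$ and $\lambda_{r+1}<0$.

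This assumption is in force except in Remark 1. We use orthonormal coordinates in which $A$ is diagonal, and write $c_j$ for the columns of $C$. Put
$$
a:=\max\{\lambda_1,0\},\qquad b_j:=-\lambda_j,\qquad b:=b_{r+1}.
$$
The sampled system has the matrix $A_d=\operatorname{diag}(\alpha_i)$, where $\alpha_i=e^{\lambda_ih}$. Its driving noises are independent, with variances $q_i=\int_0^he^{2\lambda_it}dt$. Since the eigenvalues are real, $(C,A_d)$ is detectable.

**Proposition 1** (see [11]). *Let $(C,\mathcal A)$ be detectable, and let the process and measurement noises be independent and white with covariances $\mathcal Q>0$ and $M>0$. Then*
$$
\mathcal P=\mathcal A\mathcal P\mathcal A^\top+\mathcal Q-KNK^\top,\qquad N=C\mathcal PC^\top+M,\qquad K=\mathcal A\mathcal PC^\top N^{-1}\tag{1}
$$
*has a unique solution $\mathcal P\ge0$, and $\mathcal A-KC$ is Schur stable. The Riccati iteration converges to $\mathcal P$, which is the least limiting error covariance of a one-step predictor. The stationary innovation is white with covariance $N$.*

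Let $\hat P$ be this solution for the full sampled system.

### 2.2 Oja flow and the low-rank filter

For almost every orthonormal initial frame, the Oja flow $\varepsilon\dot U=(I_n-UU^\top)AU$ converges to a basis $\bar U$ of the first $r$ eigendirections [3]. We work at this equilibrium and take $\bar U=[I_r,\ O]^\top$. A low-rank filter with constant gain $F\in\mathbb R^{r\times p}$ is
$$
\tilde x_{k+1|k}=A_d\bigl(\tilde x_{k|k-1}+\bar UF(y[k]-C\tilde x_{k|k-1})\bigr).\tag{2}
$$
Set $A_1=\operatorname{diag}(\alpha_i)_{i\le r}$, $Q_1=\operatorname{diag}(q_i)_{i\le r}$, and $C_1=C\bar U$. We call $F$ *stabilizing* if $A_1(I_r-FC_1)$ is Schur stable. In that case, $V$ denotes the limiting covariance of $x(kh)-\tilde x_{k|k-1}$. The steady-state gain in [1] comes from (1) with the data $(A_1,Q_1,C_1,M)$.

The discarded modes $j>r$ are not estimated. Define
$$
\tau:=\sum_{j>r}\frac1{2b_j},\qquad J:=\tau+\operatorname{Tr}\hat P_{[r]}.
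$$
Then $\operatorname{Tr}V=\tau+\operatorname{Tr}V_{[r]}\ge J$. The number $J$ is the least limiting error of any predictor with values in the range of $\bar U$. It is attained by projecting the full Kalman estimate. Since $\hat P_{jj}\le1/(2b_j)$ for $j>r$, it is nonincreasing in $r$ and satisfies $\operatorname{Tr}\hat P\le J\le\operatorname{Tr}\hat P+\tau$.

## 3. Main results

### 3.1 Low-rank Kalman filter with a corrected measurement covariance

For $\beta>0$, let $\rho(\beta):=\coth(\beta h/2)/(2\beta)$. The corrected filter is obtained as follows.

**Step 1:** Put $\beta_j:=\sqrt{b_j^2+ab}$ for $j>r$, and
$$
M_r:=M+\sum_{j>r}\rho(\beta_j)\,c_jc_j^\top .
$$

**Step 2:** Let $R\in\mathbb R^{r\times r}$ solve (1) with the data $(A_1,Q_1,C_1,M_r)$.

**Step 3:** Run (2) with $F=RC_1^\top(C_1RC_1^\top+M_r)^{-1}$.

Step 1 is done once. It needs $\lambda_1$, $\lambda_{r+1}$, and the action of a function of $A$ on the $p$ columns of $(I_n-\bar U\bar U^\top)C^\top$. The other steps are the steady-state algorithm of [1] with $M_r$ in place of $M$.

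### 3.2 Accuracy of the corrected filter

The proof deforms the discarded modes continuously into white noise and follows the optimal error along the way.

An *auxiliary model* keeps the first $r$ modes. It replaces each mode $j>r$ by an independent first-order autoregression with pole $\gamma_j\in[0,1)$ and driving variance $\rho_j(1-\gamma_j)^2>0$. The spectrum of this process is
$$
\psi_j=\frac{\rho_j}{1+\kappa_j|1-z|^2},\qquad \kappa_j:=\frac{\gamma_j}{(1-\gamma_j)^2}.\tag{3}
$$
The retained modes are thus observed in a noise with spectrum $\Psi=M+\sum_{j>r}\psi_jc_jc_j^\top$. Every auxiliary model is detectable. Let $P[\Psi]$ be the leading $r\times r$ block of its solution of (1). Let $T(z)$ be the transfer function from $y$ to the first $r$ components of its steady-state predictor.

A sampled mode with decay rate $\beta$ corresponds to $\gamma_j=e^{-\beta h}$ and $\rho_j=\rho(\beta)$. By Poisson summation, its spectrum also equals
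$$
\varphi_\beta=\frac1h\sum_{k\in\mathbb Z}\frac1{\beta^2+(\theta+2\pi k)^2/h^2}.\tag{4}
$$
Hence $\varphi_\beta$ decreases in $\beta$, and (3) gives $\varphi_\beta\le\rho(\beta)$. The true noise spectrum is $\Phi=M+\sum_{j>r}\varphi_{b_j}c_jc_j^\top$. We have $P[\Phi]=\hat P_{[r]}$ and, taking all $\gamma_j=0$, $P[M_r]=R$.

**Lemma 1.** *Run the predictor designed for $\Psi$ on an auxiliary model $\Psi'$.*

1. *Its error covariance on the retained modes is $P[\Psi]+\oint T(\Psi'-\Psi)T^\dagger$.*
2. *If $\Psi'\le c\Psi$ with $c\ge1$, this covariance and $P[\Psi']$ are at most $cP[\Psi]$.*
3. *Along a smooth family of auxiliary models, $\frac d{dt}P[\Psi_t]=\oint T_t(\partial_t\Psi_t)T_t^\dagger$.*

*Proof.* Let $x_1$ be the retained state and $w_1$ its driving noise, and put $\zeta=y-C_1x_1$. Let $\hat x$ be the state of the predictor, whose matrices are $\mathcal A$ and $K$. The vector $e=(x_1,0)-\hat x$ satisfies
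$$
e[k+1]=(\mathcal A-KC)e[k]+(w_1[k],0)-K\zeta[k].\tag{5}
$$
The retained error covariance is therefore $X+\oint T\Psi'T^\dagger$, where $X\ge0$ does not depend on $\Psi'$. It equals $P[\Psi]$ when $\Psi'=\Psi$, and it is always at least $P[\Psi']$. This proves the first two statements.

The solution of (1) is smooth in the parameters by the implicit function theorem, since $\mathcal A-KC$ is stable. For an interior point $t_0$, the matrix
$$
P[\Psi_{t_0}]+\oint T_{t_0}(\Psi_t-\Psi_{t_0})T_{t_0}^\dagger-P[\Psi_t]
$$
is positive semidefinite and vanishes at $t=t_0$. Its derivative there is zero, which gives the third statement. ∎

For $i\le r$, define
$$
D_i:=-\frac2h\tanh\frac{\lambda_ih}2 .
$$
Then $h|D_i|<2$ and $-a\le D_i<b$. The next lemma is where the dependence on the sensors disappears.

**Lemma 2.** *Fix an auxiliary model, a nonempty $\mathcal I\subset[r]$, $s>0$, and a point $z\ne1$ of the unit circle. For numbers $m_j\ge0$, $j>r$, put*
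$$
m=\max_jm_j,\qquad \sigma=\sum_{j>r}m_j\psi_j\|T_{\mathcal I}c_j\|^2,\qquad \varpi=\max\Bigl\{|1-z|^2,\ h^2\min_{i\in\mathcal I}D_i^2\Bigr\}.
$$

1. *If $|D_i|\le s$ on $\mathcal I$, then $\varpi\sigma\le h\bigl(\sum_jm_j+2sm\operatorname{Tr}P[\Psi]_{\mathcal I}\bigr)$.*
2. *If $s/3\le D_i\le3s$ on $\mathcal I$, then $\varpi\sigma\le\frac43h\sum_jm_j$.*

*Proof.* Write $P=P[\Psi]$, and let $K_1$ consist of the first $r$ rows of $K$. Put $S=I_p-C(zI-\mathcal A+KC)^{-1}K$, so that $T=(zI-A_1)^{-1}K_1S$.

By (5), the innovation $Ce+\zeta$ is the sum of $S\zeta$ and an independent process. It is white, so $S\Psi S^\dagger\le N$. The vectors $u_j=\sqrt{\psi_j}\,N^{-1/2}Sc_j$ therefore satisfy $\sum_ju_ju_j^\dagger\le I_p$. For $\Xi=\sum_jm_ju_ju_j^\dagger$, this gives
$$
0\le\Xi\le mI_p,\qquad \operatorname{Tr}\Xi\le\sum_jm_j .
$$

Let $B=2h^{-1/2}(I+A_1)^{-1}K_1N^{1/2}$. For $i\in\mathcal I$,
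$$
\frac{4|z-\alpha_i|^2}{(1+\alpha_i)^2}=4\sin^2\frac\theta2+h^2D_i^2\cos^2\frac\theta2\ge\varpi .
$$
Consequently,
$$
\varpi\sigma\le h\operatorname{Tr}(\Xi B_{\mathcal I}^\top B_{\mathcal I}).\tag{6}
$$

The leading block of (1) is $K_1NK_1^\top=Q_1+A_1PA_1-P$. Multiplying by $2h^{-1/2}(I+A_1)^{-1}$ on both sides yields
$$
BB^\top=\Gamma-DP-PD .
$$
Here $D=\operatorname{diag}(D_i)$, and $\Gamma$ is diagonal with entries $\tanh(\lambda_ih/2)/(\lambda_ih/2)\in(0,1]$, read as $1$ if $\lambda_i=0$. Since $(sI+D)P(sI+D)\ge0$, we obtain
$$
B_{\mathcal I}B_{\mathcal I}^\top\le I+Z,\qquad Z:=\frac1{2s}(sI-D_{\mathcal I})P_{\mathcal I}(sI-D_{\mathcal I})\ge0.\tag{7}
$$

In the first case, $\operatorname{Tr}Z\le2s\operatorname{Tr}P_{\mathcal I}$. Let $(\cdot)_+$ denote the positive part of a symmetric matrix. The matrices $B_{\mathcal I}^\top B_{\mathcal I}$ and $B_{\mathcal I}B_{\mathcal I}^\top$ have the same nonzero eigenvalues. By (7) and monotonicity of eigenvalues,
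$$
\operatorname{Tr}(\Xi B_{\mathcal I}^\top B_{\mathcal I})\le\operatorname{Tr}\Xi+m\operatorname{Tr}(B_{\mathcal I}^\top B_{\mathcal I}-I)_+\le\operatorname{Tr}\Xi+m\operatorname{Tr}Z .
$$

In the second case, the modes in $\mathcal I$ are stable. Comparison with the zero predictor gives $P_{\mathcal I}\le\operatorname{diag}(1/(2b_i))\le(2D_{\mathcal I})^{-1}$. Hence
$$
I+Z\le\operatorname{diag}\frac{(s+D_i)^2}{4sD_i}\le\frac43I .
$$
Both statements now follow from (6). ∎

We can now compare the small Riccati solution with the full one, one band of modes at a time. Put $\beta:=\beta_{r+1}=\sqrt{b^2+ab}$.

**Proposition 2.** *Let $\mathcal I\subset[r]$ and $s>0$.*

1. *If $|D_i|\le s$ on $\mathcal I$, then $\operatorname{Tr}R_{\mathcal I}\le e^{2s/\beta}(\operatorname{Tr}\hat P_{\mathcal I}+2\tau)$.*
2. *If in addition $s\ge\beta$, the factor $e^{2s/\beta}$ can be replaced by $e^2s^2/\beta^2$.*
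3. *If $s/3\le D_i\le3s$ on $\mathcal I$, then $\operatorname{Tr}R_{\mathcal I}\le\operatorname{Tr}\hat P_{\mathcal I}+\frac83\tau$.*

*Proof.* In (3), take $\rho_j=\rho(\beta_j)$ and $\gamma_j=e^{-\beta_jh}$, and then replace $\kappa_j$ by $(1-t)\kappa_j$. This defines a smooth family $\Psi_t$, $0\le t\le1$, with $\Psi_1=M_r$. Since $\beta_j\ge b_j$, (4) gives $\Psi_0\le\Phi$. By Lemma 1, the function $f(t)=\operatorname{Tr}P[\Psi_t]_{\mathcal I}$ satisfies
$$
f(0)\le\operatorname{Tr}\hat P_{\mathcal I},\qquad f(1)=\operatorname{Tr}R_{\mathcal I}.
$$

Differentiation gives $\partial_t\psi_j=|1-z|^2m_j\psi_j$, where
$$
m_j=\frac{\kappa_j}{1+(1-t)\kappa_j|1-z|^2}.
$$
The largest of these is $m_{r+1}$. Using $\oint(1+\kappa|1-z|^2)^{-1}=(1+4\kappa)^{-1/2}$, we find
$$
h\int_0^1\!\oint m_j\,dt=\frac h2\bigl(\sqrt{1+4\kappa_j}-1\bigr)=\frac h{e^{\beta_jh}-1}\le\frac1{\beta_j}.\tag{8}
$$
Moreover, $\sum_j1/\beta_j\le2\tau$.

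Under the first hypothesis, Lemmas 1 and 2 give
$$
f'(t)\le h\oint\sum_jm_j+2sf(t)\,h\oint m_{r+1}.
$$
Gronwall's inequality and (8) prove the first statement. Under the third hypothesis, $f'(t)\le\frac43h\oint\sum_jm_j$, and integration proves the third statement.

For the second statement, repeat the first argument with the rates $\beta_j'=\max\{\beta_j,s\}$. The corresponding matrices $M_r'$ and $R'=P[M_r']$ satisfy $\operatorname{Tr}R'_{\mathcal I}\le e^2(\operatorname{Tr}\hat P_{\mathcal I}+2\tau)$. The function $x^2\rho(x)$ is increasing, so $M_r\le(s/\beta)^2M_r'$. Lemma 1 then gives $R\le(s/\beta)^2R'$. ∎

Next, we pass from $R$ to the true error of the corrected filter.

**Proposition 3.** *The corrected filter satisfies $V_{[r]}\le(1+a/b)R$. If $s>0$ and $s/2\le|D_i|\le s$ on $\mathcal I$, then also*
$$
\operatorname{Tr}V_{\mathcal I}\le\Bigl(1+\frac{4a}s\Bigr)\operatorname{Tr}R_{\mathcal I}+\frac{4ab}{s^2}\,\tau .
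$$

*Proof.* For $|\theta|\le\pi$, put $m_j=ab/(b_j^2+\theta^2/h^2)$. Since $\beta_j^2-b_j^2=ab$, termwise comparison in (4) gives
$$
\varphi_{b_j}\le(1+m_j)\varphi_{\beta_j}\le(1+m_j)\rho(\beta_j).
$$
As $m_j\le a/b$, we have $\Phi\le(1+a/b)M_r$. Lemma 1 proves the first claim.

For the second, apply Lemma 1 and the first part of Lemma 2 to the model $M_r$. Here $\varpi\ge h^2s^2/4$ and $\oint m_j\le hab/(2b_j)$. Thus
$$
\operatorname{Tr}V_{\mathcal I}-\operatorname{Tr}R_{\mathcal I}\le\oint\sigma\le\frac4{hs^2}\bigl(hab\tau+has\operatorname{Tr}R_{\mathcal I}\bigr).\qquad∎
$$

**Theorem 1.** *Under Assumption 1, for every $h>0$ and $M>0$, the corrected filter satisfies*
$$
0\le\operatorname{Tr}V-J\le330\,\frac ab\,J+\tau\Bigl(11+2\ln\frac J\tau\Bigr).\tag{9}
$$
*In particular, $\operatorname{Tr}V\le(12+330a/b)J$.*

*Proof.* Put $\chi=a/b$, $\eta=\tau/J\in(0,1]$, and $J^*=J+\tau(11+2\ln(1/\eta))$. The function $\eta(11+2\ln(1/\eta))$ increases on $(0,1]$, so $J^*\le12J$. It remains to prove the upper bound in (9).

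*Case $\chi\le1$.* Let $s=\max\{a,\eta b/2\}$. Apply the first part of Proposition 2 to the indices with $|D_i|\le s$. All other indices have $s<D_i<b$. They split into at most $\lceil\log_9(2/\eta)\rceil$ sets covered by the third part. Since $2s/\beta\le2\chi+\eta$,
$$
\tau+\operatorname{Tr}R\le e^{2\chi+\eta}(J+2\tau)+\tfrac83\tau\lceil\log_9(2/\eta)\rceil .
$$
Now $e^\eta(J+2\tau)\le J+(3e-1)\tau$, and $\frac83\lceil\log_9(2/\eta)\rceil\le3.6+2\ln(1/\eta)$. Hence $\tau+\operatorname{Tr}R\le e^{2\chi}J^*$. By Proposition 3 and convexity on $[0,1]$,
$$
\operatorname{Tr}V\le(1+\chi)e^{2\chi}J^*\le(1+14\chi)J^*\le J^*+168\chi J .
$$

*Case $\chi>1$.* Here $\beta\ge\sqrt2\,b$. For $\mathcal I=\{i:|D_i|\le b\}$, Propositions 2 and 3 give
$$
\operatorname{Tr}V_{\mathcal I}\le2\chi e^{\sqrt2}(\operatorname{Tr}\hat P_{\mathcal I}+2\tau)\le9\chi(\operatorname{Tr}\hat P_{\mathcal I}+2\tau).
$$
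Split the remaining indices into sets $\mathcal I_k$ on which $s_k/2<|D_i|\le s_k$, where $s_k=2^{-k}a>b$ and $k\ge0$. Since $\beta^2\ge ab$, Proposition 2 gives
$$
\operatorname{Tr}R_{\mathcal I_k}\le e^2\max\Bigl\{1,\frac{s_k^2}{ab}\Bigr\}(\operatorname{Tr}\hat P_{\mathcal I_k}+2\tau).
$$
Put $\omega_k=\max\{a/s_k,\ s_k/b\}$. By Proposition 3,
$$
\operatorname{Tr}V_{\mathcal I_k}\le\frac{5a}{s_k}\operatorname{Tr}R_{\mathcal I_k}+\frac{4a}{s_k}\tau\le39\,\omega_k(\operatorname{Tr}\hat P_{\mathcal I_k}+2\tau).
$$
We have $\omega_k\le\chi$, and summing two geometric series gives $\sum_k\omega_k\le4\chi$. Therefore
$$
\operatorname{Tr}V\le\tau+39\chi\operatorname{Tr}\hat P_{[r]}+330\chi\tau\le J+330\chi J.\qquad∎
$$

The numerical constants have not been optimized. No lower bound on the gap $\lambda_r-\lambda_{r+1}$ is needed.

**Remark 1.** A constant-factor bound extends to some nonsymmetric systems. Suppose that $A=X\Lambda X^{-1}$ with $\Lambda$ real diagonal, that $XX^\top\le GG^\top\le\kappa XX^\top$, and that the other parts of Assumption 1 hold. Design the filter in the coordinates $X^{-1}x$ as if the noise were isotropic. The true noise increases its error by at most the factor $\kappa$ and cannot decrease the benchmark. In the original coordinates, the error is thus at most $\kappa\|X\|^2\|X^{-1}\|^2(12+330a/b)$ times that of the best predictor with values in the Oja subspace.

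### 3.3 Lower bounds for arbitrary constant gains

We next show that both terms in (9) are forced by the form (2). The logarithm comes from a constraint shared by all components of the filter: they have one common stable denominator.

**Proposition 4.** *There are absolute constants $\mu\in(0,1/4]$ and $c_0>0$ with the following property. For every $r\ge1$, there are a stable system with $n=r+1$, $p=1$, and $\tau=1/2$, and a period $h$, such that $J/\tau\le4^r/\mu$ and every stabilizing gain satisfies $\operatorname{Tr}V-J\ge c_0r$.*

*Proof.* Let $\mu$ be a negative power of $4$, to be fixed below. Choose
$$
b_i=\mu4^{i-r}\ \ (i\le r),\qquad b_n=1,\qquad c_i=b_i^{3/4},\qquad M=\mu/h .
$$
The zero predictor gives $J/\tau\le\sum_{i\le n}1/b_i\le4^r/\mu$.

Let $\nu$ be the innovation of the full Kalman filter, normalized to unit variance. Then
$$
y=W(z)\nu,\qquad \hat x_i=\frac{L_i}{z-\alpha_i}\,\nu,
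$$
where $L=K\sqrt N$ and $W=\sqrt N\det(zI-A_d+KC)/\det(zI-A_d)$. All zeros and poles of $W$ lie inside the unit circle.

*Step 1: every retained mode has a substantial Kalman gain.* Put $\zeta_i=h\sum_{l\ge1}\alpha_i^ly[-l]$. As $h\to0$, the covariance of $x_i(0)$ and $\zeta_i$ tends to $c_i/(4b_i^2)$. Also,
$$
\operatorname{Var}\zeta_i\to\frac\mu{2b_i}+\sum_{j\le n}\frac{c_j^2}{2b_ib_j(b_i+b_j)}
\le\frac{b_i^{-3/2}}2\Bigl(\mu+\sum_{k\in\mathbb Z}\frac{2^k}{1+4^k}\Bigr)\le\frac32b_i^{-3/2}.
$$
The Kalman predictor explains at least as much variance as regression on $\zeta_i$. Since $L_i^2=(1-\alpha_i^2)\operatorname{Var}\hat x_i$, it follows that
$$
\liminf_{h\to0}L_i^2/h\ge1/12.\tag{10}
$$

*Step 2: a three-point ratio for $W$.* For $h<1$, put $z_s=(1+sh/2)/(1-sh/2)$ and
$$
\langle f\rangle:=f(z_{1/2})f(z_2)/f(z_1)^2 .
$$
On the unit circle, $|W|^2$ is the spectrum of $y$. By (3), at $z=z_{\mathrm i\omega}$,
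$$
h|W|^2\to\frac{1+\delta(\omega)}{1+\omega^2},\qquad \delta(\omega):=(1+\omega^2)\Bigl(\mu+\sum_{j\le r}\frac{b_j^{3/2}}{\omega^2+b_j^2}\Bigr).
$$
The left side lies between $\mu$ and a constant independent of $h$ and $\omega$. The Poisson formula for $\ln|W|$ and dominated convergence give
$$
\sqrt h\,W(z_s)\to\frac{e^{\ell(s)}}{1+s},\qquad \ell(s):=\frac1{2\pi}\int_{\mathbb R}\frac{s\ln(1+\delta(\omega))}{s^2+\omega^2}\,d\omega .
$$
For $s\in\{1/2,1,2\}$,
$$
0\le\ell(s)\le\frac1\pi\int_{\mathbb R}\frac{\ln(1+\mu(1+\omega^2))}{1+\omega^2}\,d\omega+2\sqrt\mu .
$$
This tends to zero with $\mu$, uniformly in $r$. The three-point ratio of $1/(1+s)$ is $8/9$. We can therefore fix $\mu$, independently of $r$, so that $e^\mu\langle W\rangle\le0.9$ for all sufficiently small $h$.

*Step 3: no stabilizing gain corrects this ratio.* Let $k=A_1F$ come from any stabilizing gain. The $i$th estimate in (2) is $k_i(z-\alpha_i)^{-1}S(z)y$, where
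$$
S(z)=\frac{\prod_{j\le r}(z-\alpha_j)}{\det(zI-A_1+kC_1)}.
$$
Substitution gives $S(z_s)=\prod_{j\le r}(s+D_j)/g(s)$ for a real polynomial $g$ whose zeros lie in the open left half-plane. The coefficients of $g$ have one sign. By the Cauchy–Schwarz inequality, $g(1)^2\le g(1/2)g(2)$. Hence
$$
\langle S\rangle\le\prod_{j\le r}\frac{(1/2+D_j)(2+D_j)}{(1+D_j)^2}\le\exp\Bigl(\frac12\sum_{j\le r}b_j\Bigr)\le e^\mu ,
$$
and so $\langle SW\rangle\le0.9$.

If $k_iSW/L_i$ were within $1/50$ of $1$ at all three points, its ratio would be at least $(49/51)^2>0.9$. Thus, for each $i\le r$, one of the three points satisfies
$$
|k_iS(z_s)W(z_s)-L_i|\ge|L_i|/50.\tag{11}
$$

*Step 4: the resulting excess error.* The difference between the two estimates of mode $i$ is $\Delta_i(z)\nu$, where $\Delta_i=(k_iSW-L_i)/(z-\alpha_i)$ is stable and strictly causal. Orthogonality of the Kalman error, followed by the Cauchy–Schwarz inequality for the impulse response, gives
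$$
V_{ii}-\hat P_{ii}=\oint|\Delta_i|^2\ge(z_s^2-1)\Delta_i(z_s)^2 .
$$
At each of the three points, $h(z_s^2-1)/(z_s-\alpha_i)^2\to2s/(s+b_i)^2>1/2$. By (10) and (11), $V_{ii}-\hat P_{ii}\ge c_0:=1/60000$ for small $h$. The threshold on $h$ does not depend on the gain. Summing over $i\le r$ completes the proof. ∎

**Proposition 5.** *For every $\chi>0$ and $\eta>0$, there are a system with $n=2$ and $r=p=1$, and a period $h$, such that $a/b\le\chi$, $\tau/J\le\eta$, and every stabilizing gain satisfies $\operatorname{Tr}V\ge(1+\chi/40)J$.*

*Proof.* Take $A=\operatorname{diag}(a,-1)$, $C=[\delta,\ 1]$, and $M=\delta$, with $a,\delta>0$. Put $\alpha=e^{ah}$ and $\gamma=e^{-h}$. Write the closed-loop pole of a stabilizing gain as $\xi=1-fh\in(-1,1)$, where $f>0$. The discarded mode alone contributes
$$
\delta^2V_{11}\ge\frac{(\alpha-\xi)^2(1+\xi\gamma)}{2(1-\xi^2)(1-\xi\gamma)}\ge\gamma\,\frac{(a+f)^2}{2f(1+f)}.\tag{12}
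$$
Here we used $1+\xi\gamma\ge\gamma(1+\xi)$, $\alpha-\xi\ge(a+f)h$, and $1-\xi\gamma\le(1+f)h$. The last fraction in (12) is at least $1/2$ if $a\ge1/2$. It is always at least $2a(1-a)$, because
$$
(a+f)^2-4a(1-a)f(1+f)=(a-(1-2a)f)^2 .
$$

To bound $J$, use the predictor $\delta^{-1}Y(z)y$, where
$$
Y(z)=\frac{\alpha(\alpha^2-1)(z-\gamma)}{(\alpha-\gamma)\,z\,(\alpha z-1)}.
$$
The function $Y$ is stable and strictly causal, and $Y(\alpha)=1$. The error caused by the first mode is therefore bounded independently of $\delta$. Computing the contribution of the second mode gives
$$
\limsup_{\delta\to0}\delta^2J\le\frac{\alpha^2(\alpha^2-1)(1-\gamma^2)}{2(\alpha-\gamma)^2}\ \longrightarrow\ \frac{2a}{(1+a)^2}\quad(h\to0).
$$

Let $\delta\to0$ and then $h\to0$. The lower limit of $\inf_F\operatorname{Tr}V/J$ is at least
$$
(1-a)(1+a)^2\ge1+\frac a4\quad(a\le\tfrac12),\qquad \frac{(1+a)^2}{4a}\ge1+\frac{9a}{64}\quad(a\ge4).
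$$
Choose $a=\chi$ if $\chi\le1/2$ or $\chi\ge4$, and $a=1/2$ otherwise. The lower limit is then at least $1+\chi/32$. Finally, (12) and Theorem 1 imply $J\to\infty$ as $\delta\to0$, so $\tau/J\le\eta$ for small $\delta$. ∎

To combine the bounds, define the worst-case relative loss
$$
\mathcal E(\chi,\eta):=\sup\ \inf_F\Bigl(\frac{\operatorname{Tr}V}J-1\Bigr).
$$
The infimum is over stabilizing constant gains. The supremum is over all systems, ranks, and periods that satisfy Assumption 1, $a/b\le\chi$, and $\tau/J\le\eta$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $\chi\ge0$ and $0<\eta\le1$,*
$$
c\Bigl(\chi+\eta\ln\frac e\eta\Bigr)\le\mathcal E(\chi,\eta)\le330\chi+11\eta\ln\frac e\eta .
$$
*The corrected filter meets the upper bound. The lower bound already holds with one sensor.*

*Proof.* The upper bound follows from Theorem 1, since $\eta\ln(e/\eta)$ increases on $(0,1]$. Proposition 5 gives $\mathcal E(\chi,\eta)\ge\chi/40$.

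Suppose that $\eta\le\mu/8$. Take the system of Proposition 4 with the largest $r$ such that $2\cdot4^r/\mu\le1/\eta$. Add one retained stable mode that does not enter the output. Choose its rate $b_0$ by $1/b_0=1/\eta-J/\tau$, where $J$ is the value before the addition. Then $1/b_0\ge4^r/\mu$, so the new mode is the slowest, and the enlarged system has $\tau/J=\eta$.

The new mode affects neither the innovation nor the other estimates. The excess is therefore still at least $c_0r$, and $\mathcal E(0,\eta)\ge2c_0r\eta$. Maximality of $r$ gives $\ln(e/\eta)\le r\ln(32e/\mu)$. Hence $\mathcal E(0,\eta)\ge c_1\eta\ln(e/\eta)$ for an absolute $c_1>0$.

For $\eta>\mu/8$, use $\mathcal E(0,\eta)\ge\mathcal E(0,\mu/8)$ and decrease $c_1$. Averaging the two lower bounds proves the theorem. ∎

## 4. Analytical examples

### 4.1 Fast sampling with the original filter

The original filter ignores the output of the discarded modes. Under fast sampling, it attributes that output to the retained modes.

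**Proposition 6.** *Fix $A$, $C$, and $r$ satisfying Assumption 1, and let $M=I_p$. The steady-state filter of [1] satisfies*
$$
\liminf_{h\to0}\operatorname{Tr}V\ge\tau+\sum_{j>r}\frac{\|C_1^+c_j\|^2}{2b_j}.\tag{13}
$$
*If $C_1$ has full column rank, the limit exists and equality holds.*

*Proof.* Let $\tilde R$, $K$, and $N$ solve (1) for $(A_1,Q_1,C_1,I_p)$. Put $T=(zI-A_1+KC_1)^{-1}K$ and $S=I_p-C_1T$. As in (5),
$$
\operatorname{Tr}V=\tau+\operatorname{Tr}\tilde R+\sum_{j>r}\oint\varphi_{b_j}\|Tc_j\|^2 .
$$
Choose $K_0$ such that $\operatorname{diag}(\lambda_i)_{i\le r}-K_0C_1$ is Hurwitz. Comparison with the gain $hK_0$ shows that $\tilde R$, and hence $N$, stays bounded as $h\to0$.

Whiteness of the innovation in the reduced model gives
$$
S\Bigl(I_p+C_1\operatorname{diag}\Bigl(\frac{q_i}{|z-\alpha_i|^2}\Bigr)C_1^\top\Bigr)S^\dagger=N .
$$
Thus $S$ is uniformly bounded. At $z=e^{\mathrm i\omega h}$ with $\omega\ne0$, the diagonal entries tend to infinity, so $SC_1\to0$. The gain $K$ vanishes on $\ker C_1^\top$. Therefore
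$$
C_1^+C_1Tc_j=C_1^+c_j-C_1^+SC_1C_1^+c_j\to C_1^+c_j ,
$$
and the convergence is bounded.

In the variable $\omega=\theta/h$, the spectral density of mode $j$ converges pointwise to $1/(\omega^2+b_j^2)$. Its total mass is constant and equals that of the limit, so it also converges in $L^1$. Since $C_1^+C_1$ is an orthogonal projection, (13) follows.

If $C_1$ has full column rank, then $C_1^+C_1=I_r$. Comparison with the gain $\sqrt h\,A_1C_1^+$ gives $\tilde R=O(\sqrt h)$, which proves equality. ∎

For example, take $A=\operatorname{diag}(0,-1)$, $C=[\delta,\ 1]$, $M=1$, and $r=1$. As $h\to0$, the original error tends to $\frac12+\frac1{2\delta^2}$. For the corrected filter, $hM_r\to1$ and $\delta^2R^2=h(\delta^2R+M_r)$. Proposition 3 then gives
$$
J\le\operatorname{Tr}V\le\tfrac12+R\to\tfrac12+\tfrac1\delta .
$$
At $\delta=0.01$, the limiting errors are $5000.5$ for the original filter and at most $100.5$ for the corrected one. As $\delta\to0$, the ratio of the original error to $J$ is unbounded, although $a=0$.

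### 4.2 Dependence on the rank $r$

Let $A$ have simple eigenvalues, let $M=I_p$, and let $C$ have independent standard Gaussian entries. The mean of the inverse Wishart distribution [12] gives
$$
\mathbb E\|C_1^+c_j\|^2=\frac{\min\{r,p\}}{|r-p|-1}\quad\text{if }|r-p|\ge2,
$$
and this expectation is infinite if $|r-p|\le1$.

Consider ranks that satisfy Assumption 1. By Proposition 6, the mean fast-sampling error of the original filter equals $\tau(p-1)/(p-r-1)$ for $r\le p-2$. It is infinite for $|r-p|\le1$. Raising the rank can therefore be very harmful. This is a dynamic counterpart of the interpolation peak known in regression [13] and in static reconstruction from sparse sensors [14]. The rank experiment in [1] has $p=40$ and $r\ge49$, so it does not include $r\approx p$.

The corrected filter has no such peak. Since $J$ is nonincreasing in $r$, Theorem 1 bounds its error at rank $r$ by $12+330a/b$ times the error of any filter (2) of lower admissible rank.

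## 5. Conclusion

For symmetric systems with isotropic process noise, the worst-case relative cost of a constant gain in the Oja subspace has order $a/b+\eta\ln(e/\eta)$, where $\eta=\tau/J$. One offline change of the measurement covariance attains this order for all detectable sensor configurations and all sampling periods. The uncorrected filter admits no uniform bound.

The analysis is in steady state and at an exact equilibrium of the Oja flow. We have not treated complex eigenvalues, and the lower bounds do not cover time-varying gains.
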